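# Finding Latent Causes beyond the PAG: Markov Blankets Suffice for Positive, Faithful Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) records what conditional independences reveal about hidden variables. The observed distribution can reveal more, for instance that three variables share a single hidden cause. We show that this further information is local. Consider a strictly positive distribution on finite state spaces that is generated by, and faithful to, an acyclic causal network with hidden variables and no selection bias. Given the PAG, the marginal of a variable and its Markov blanket determines exactly which direct causes, hidden parents, descendants and local mechanisms that variable can have in such a network.

This yields a discovery algorithm that is complete for the whole distribution. Suppose the number of states and the size of the Markov blankets are bounded; a weaker width condition is enough. From the PAG and exact marginals, the algorithm lists all faithful generating networks with polynomial delay. In polynomial time, it finds the direct causes, hidden common parents and ancestral relations they share, and the exact identified set of the effect of one variable on another. We also prove that bounded degree cannot replace bounded width.

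**Keywords:** Graphical Models, Hidden Variables, Markov Blankets, Partial Identification.

## 1 Introduction: Problem Statement & Earlier Work

Causal discovery asks which causal networks could have produced an observed distribution. Without hidden variables, and under faithfulness, conditional independences settle the question: every directed acyclic graph (DAG) with the right independences generates the distribution. With hidden variables they do not. Networks with the same independences can impose different equality constraints (Verma and Pearl, 1990) and different inequality constraints (Fritz, 2012; Evans, 2016). The FCI algorithm (Spirtes et al., 1995; Zhang, 2008) is complete for the independences only.

Pellet and Elisseeff (2008) described the Markov blanket of a node in terms of districts, and used blankets to learn a PAG with quadratically many tests on locally sparse networks. They also pointed out what their output loses. In their running example, one hidden cause of three variables is reported as three pairwise causes. We ask whether Markov blankets also hold the information that the PAG loses, and whether it can be extracted efficiently.

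For a *given* network, much is known. Its distributions factorize over districts (Tian and Pearl, 2002). Compatibility with a distribution is decidable (Geiger and Meek, 1999; Rosset et al., 2018), and there are methods for deriving the constraints (Navascués and Wolfe, 2020; Sachs et al., 2026) and sharp bounds on effects (Duarte et al., 2024).

When the network is *unknown*, these methods must be run on an equivalence class that can be exponentially large, and whose members have different districts. The efficient algorithms of Claassen et al. (2013) and Akbari et al. (2021) stop at the PAG. The local methods of Maathuis et al. (2009) and Malinsky and Spirtes (2017) list possible effects, but use no constraints beyond independences. Closest to our task, Bellot (2024) derives valid bounds on effects from a PAG. He shows that many equivalent diagrams can be skipped in an enumeration, and suggests that enumerating the rest may still be intractable. We know of no earlier polynomial-time method that is complete for the distribution on networks with bounded blankets.

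Section 2 defines the task. Section 3 states the main result, a gluing theorem that needs no sparsity assumption. Section 4 turns it into an algorithm, and Section 5 compares its output with the PAG. We conclude in Section 6. All proofs are in the supplemental material after the references.

**Notation.** Capitals denote nodes, boldface denotes sets, and calligraphic letters denote graphs. The set $\mathbf V$ holds $n$ observed variables, each with at most $r$ states. Throughout, $P$ is a strictly positive distribution on $\mathbf V$ that is faithful to a maximal ancestral graph (MAG). MAGs have no undirected edges, and PAGs show all invariant marks. The Markov blanket of $X$ is $\mathbf{Mb}(X)$. Every node is its own ancestor and descendant.

## 2 Latent Structures & Explanations

**Definition 2.1 (Latent structure)** *A latent structure $\mathcal G$ is a DAG over $\mathbf V$ and some hidden nodes. A hidden node has no parents and at least two children, and is identified by its set of children. Observed nodes with a common hidden parent are* siblings, *written $X\leftrightarrow Y$. The* districts *are the connected components of the sibling relation. The* family $\mathbf{Fam}(\mathbf D)$ *of a set $\mathbf D$ consists of $\mathbf D$ and its observed parents.*

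The *sources* of $\mathcal G$ are its hidden nodes and one private noise for each observed node. *Mechanisms* give the sources arbitrary independent distributions, and compute each $X$ by a function $f_X$ of its parents and its noise.

Any causal DAG with hidden variables reduces to this form by substituting the equations of its hidden variables. This preserves the observed and interventional distributions, and the $d$-separations and ancestral relations on $\mathbf V$ (Evans, 2016). In constructions, we merge hidden nodes with equal children and absorb those with one child into its noise.

**Definition 2.2 (Explanation)** *A latent structure is a* candidate *if its $d$-separations on $\mathbf V$ are exactly the conditional independences of $P$. A candidate is an* explanation *if some mechanisms for it generate $P$.*

The PAG describes the candidates, and our task is to describe the explanations. A candidate is discarded if $P$ violates any constraint that it implies. We assume only ordinary faithfulness, so a candidate need not imply the other equalities that $P$ happens to satisfy.

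Write $\mathcal M(\mathcal G)$ for the MAG of $\mathcal G$. We regard a MAG as a latent structure with one hidden node per bidirected edge. A MAG in the class whose bidirected edges are exactly those of the PAG is a *loyal equivalent graph*, or LEG (Zhang and Spirtes, 2005).

**Definition 2.3 (Core, width)** *The* cores *are the connected components of the bidirected edges of the PAG. A core is* nontrivial *if it has at least two nodes. The* width $w$ *is the largest size of the family of a core in a LEG.*

**Property 2.4** *The width is the same for all LEGs, and $w\le 1+\max_X|\mathbf{Mb}(X)|$. Every district of a candidate is a union of cores, and its family lies within a core family of any given LEG.*

If the PAG has no bidirected edge, $w-1$ is the largest number of parents. Bounded width thus allows nodes with many children and large blankets.

## 3 Gluing Districts: Why the Blanket Suffices

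Given mechanisms, a set $\mathbf W\subseteq\mathbf V$ and a joint value $\mathbf v$, let

$$Q[\mathbf W](\mathbf v)=\Pr\big(f_X(\mathbf v_{\mathbf{Pa}(X)},\text{sources})=v_X\text{ for all }X\in\mathbf W\big),$$

where $\mathbf{Pa}(X)$ denotes the observed parents. For a district $\mathbf D$ of a candidate, take a topological order with predecessor sets $\mathbf{Pre}(X)$, and let

$$q_{\mathbf D}(\mathbf v)=\prod_{X\in\mathbf D}P(v_X\mid \mathbf v_{\mathbf{Pre}(X)}).$$

These are the factors of Tian and Pearl (2002). Mechanisms for $\mathbf D$ *fit* if $Q[\mathbf D]=q_{\mathbf D}$.

**Definition 3.1 (Fragment)** *Let $\mathbf W$ be a union of districts of a candidate $\mathcal G$. The* fragment *of $\mathcal G$ on $\mathbf W$ consists of the observed and hidden parents of each node of $\mathbf W$, together with the edges of $\mathcal M(\mathcal G)$ that touch $\mathbf W$.*

**Property 3.2** *The function $q_{\mathbf D}$ does not depend on the order, and is computed from the marginal on $\mathbf{Fam}(\mathbf D)$. Candidates with the same fragment on $\mathbf D$ have the same $q_{\mathbf D}$ and give each node of $\mathbf D$ the same descendants. Mechanisms for a candidate generate $P$ if and only if they fit on every district.*

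A candidate may fit near one node and fail elsewhere. An explanation fits everywhere, but its districts and causal order may be different. The next two lemmas let us combine them.

**Lemma 3.3 (Exchange)** *Let $\mathbf W$ be a union of districts in two candidates $\mathcal G$ and $\mathcal G'$, whose MAGs agree on the edges between $\mathbf W$ and $\mathbf V\setminus\mathbf W$. Then some candidate has the fragment of $\mathcal G$ on $\mathbf W$ and the fragment of $\mathcal G'$ on $\mathbf V\setminus\mathbf W$.*

**Lemma 3.4 (Splitting)** *If $P$ has an explanation, it has one whose districts are the cores.*

**Theorem 3.5 (Gluing)** *Let $P$ be strictly positive on finite state spaces and faithful to a MAG.*

*(a) $P$ has an explanation if and only if each nontrivial core is a district of some candidate and has fitting mechanisms there.*

*(b) Suppose $P$ has an explanation. Let $\mathbf W$ be a union of districts of any candidate $\mathcal G$, with mechanisms that fit on those districts. Then some explanation has the fragment of $\mathcal G$ on $\mathbf W$, and generates $P$ using those mechanisms on $\mathbf W$.*

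So a local hypothesis that agrees with the PAG and with its own marginal cannot be refuted by constraints elsewhere in the network.

Now let $\mathbf W_X$ be the union of the districts of $X$ and of its children. The description of the blanket by Pellet and Elisseeff (2008, Property 4.2; see also Richardson, 2003) reads $\mathbf{Fam}(\mathbf W_X)=\{X\}\cup\mathbf{Mb}(X)$.

**Corollary 3.6 (The blanket suffices)** *Let $P$ and $P'$ be strictly positive distributions on the same finite state spaces, each with an explanation. Suppose they have the same PAG and the same marginal on $\{X\}\cup\mathbf{Mb}(X)$. Then the fragments and mechanisms on $\mathbf W_X$ that occur in explanations of $P$ are exactly those that occur in explanations of $P'$.*

These data include the direct causes and effects of $X$ and its hidden parents with all their children. They determine its descendants. They also determine how an intervention on $X$ reweights the distribution. If $\mathbf D$ is the district of $X$, then

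$$P\big(\mathbf v_{\mathbf V\setminus X}\mid do(X=v_X)\big)=Q[\mathbf D\setminus X]\,Q[\mathbf V\setminus\mathbf D]=P(\mathbf v)\,\frac{Q[\mathbf D\setminus X](\mathbf v)}{q_{\mathbf D}(\mathbf v)}.\tag{1}$$

## 4 Complete Discovery with the GLUE Algorithm

GLUE starts from the PAG, which can be learned with $O(n^2+nw^22^w)$ independence tests (Akbari et al., 2021). It fixes a LEG $\mathcal L$, which takes polynomial time (Zhang, 2008). It then finds the districts that can occur in an explanation, and assembles them.

### 4.1 Step 1: Finding the Good Tiles

A *tile* is a proposed fragment on a single district $\mathbf D$. We require that $\mathbf{Fam}(\mathbf D)$ lie within a core family of $\mathcal L$, and that MAG edges to nodes outside $\mathbf{Fam}(\mathbf D)$ point away from $\mathbf D$. There are at most $g(w)\,n$ tiles, for a computable function $g$. The fragment of any candidate on any district is a tile, by Property 2.4 and Lemma A.1.

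**Lemma 4.1** *There is a polynomial-time procedure* EXTEND *that, given tiles on disjoint sets, returns a candidate having all of them as fragments, or reports that none exists.*

A tile is *good* if EXTEND accepts it and it has fitting mechanisms. The second condition is a problem in real algebra whose size depends only on $w$ and $r$, apart from the length of its coefficients.

### 4.2 Step 2: Assembling the Tiles

Good tiles are added one at a time. By Theorem 3.5, the search never reaches a dead end.

```
Algorithm 1  GLUE
Input:  the PAG, and the marginals of P on the core families of L
Output: all explanations of P

   // Step 1
1: Good ← the set of good tiles
2: if some nontrivial core is the node set of no tile in Good
3:     then return "no explanation"
   // Step 2
4: GROW(∅)

   procedure GROW(Φ)
5: if the tiles in Φ cover V then output EXTEND(Φ) and return
6: X ← the first node not covered by Φ
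7: for each τ in Good that contains X and no covered node do
8:     if EXTEND(Φ ∪ {τ}) succeeds then GROW(Φ ∪ {τ})
```

**Theorem 4.2** *Let $P$ be strictly positive and faithful to a MAG, with at most $r$ states per variable and a PAG of width $w$. Suppose we are given the PAG and the exact marginals on the core families, as rationals of at most $\ell$ bits. There is a bound $t=f(w,r)\,(n\ell)^{O(1)}$, with $f$ computable and an absolute exponent, such that:*

*(a) Whether $P$ has an explanation can be decided in time $t$.*

*(b) All explanations can be listed without repetition, with delay $t$.*

*(c) In time $t$ we can find at most $g(w)\,n$ explanations that together contain every single-district fragment of every explanation. This list decides whether each of the following holds in all, some or no explanations: $X$ is a parent of $Y$; $X$ is an ancestor of $Y$; a given set has a common hidden parent.*

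*(d) Given also the marginals on each core family together with $Y$, we can compute in time $t$ the set of values of $P(Y=y\mid do(X=x))$ over all explanations and all their mechanisms that generate $P$. It is a finite union of closed intervals with algebraic endpoints.*

Since only small marginals are read, the structural output needs few samples when the wrong tiles fail by a margin.

**Corollary 4.3** *Suppose the PAG is known and all entries of the core-family marginals are at least $p$. Let $0<\eta\le1$ be such that, on every tile that* EXTEND *accepts but that is not good, all mechanisms have $\max_{\mathbf v}|Q[\mathbf D]-q_{\mathbf D}|\ge\eta$. Run GLUE on empirical marginals, accepting a fit within $\eta/2$. With at least*

$$72\,w^2p^{-2}\eta^{-2}\ln\big(2n(r+1)^w/\delta\big)$$

*independent samples, the outputs (a)–(c) are correct with probability at least $1-\delta$.*

## 5 Comparison with the PAG

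Away from bidirected edges, the PAG already says everything about the descendants of a node.

**Proposition 5.1** *Suppose $P$ has an explanation, and no bidirected edge of the PAG joins two nodes of $\{X\}\cup\mathbf{Mb}(X)$. Then for every MAG in the class, some explanation has the same MAG edges at $X$ and the same descendants of $X$.*

Near bidirected edges the distribution can say more, and nearly the whole blanket may have to be examined jointly.

**Theorem 5.2** *For every $m\ge2$ there are strictly positive distributions $P$ and $P'$ on four-state variables $S,A,X,Y,C_1,\dots,C_m$ such that:*

*(i) Both have explanations, and they have the same PAG, of maximum degree four.*

*(ii) Their marginals agree on every set that omits some $C_i$.*

*(iii) Every explanation of $P$ has the edge $X\to Y$ and a hidden common parent of $A$, $X$ and $C_1$.*

*(iv) $P'$ has an explanation in which $X$ is not an ancestor of $Y$, and one in which every hidden node has two children.*

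At bounded degree, polynomially many tests give the PAG (Claassen et al., 2013). By Theorem 5.2, a complete method that works from the PAG and marginal tables must still read a table on at least $n-4$ variables.

## 6 Conclusion

For strictly positive, faithful distributions on finite state spaces, the Markov blanket holds the local causal information that the PAG loses. When the width and the number of states are bounded, this makes discovery complete for the whole distribution in polynomial time.

The factor $f(w,r)$ is very large, because we enumerate mechanisms and use quantifier elimination, and we report no experiments. Any better test for a single district can be used in Step 1 without other changes. Continuous variables, zero probabilities and selection bias are not covered.

## References

S. Akbari, E. Mokhtarian, A. Ghassami, and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. In *NeurIPS*, 2021.

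M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv preprint, 2025.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

A. Bellot. Towards bounding causal effects under Markov equivalence. In *UAI*, 2024.

T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *UAI*, 2013.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119, 2024.

R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43:625–648, 2016.

T. Fritz. Beyond Bell's theorem: correlation scenarios. *New Journal of Physics*, 14:103001, 2012.

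D. Geiger and C. Meek. Quantifier elimination for statistical problems. In *UAI*, 1999.

Z. Hu and R. J. Evans. Faster algorithms for Markov equivalence. In *UAI*, 2020.

M. H. Maathuis, M. Kalisch, and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37, 2009.

D. Malinsky and P. Spirtes. Estimating bounds on causal effects in high-dimensional and possibly confounded systems. *International Journal of Approximate Reasoning*, 88, 2017.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

M. Navascués and E. Wolfe. The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference*, 8:70–91, 2020.

J.-P. Pellet and A. Elisseeff. Finding latent causes in causal networks: an efficient approach based on Markov blankets. In *NIPS*, 2008.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157, 2003.

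T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18:910–926, 2018.

M. C. Sachs, E. E. Gabriel, R. J. Evans, and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

P. Spirtes, C. Meek, and T. Richardson. Causal inference in the presence of latent variables and selection bias. In *UAI*, 1995.

P. Spirtes and T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *6th International Workshop on Artificial Intelligence and Statistics*, 1996.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

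J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.

J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *UAI*, 2005.

# Supplemental Material

## A Known Facts & Preliminary Lemmas

Paths in a latent structure use directed edges and sibling links between observed nodes. The structure $\mathcal G[\mathbf A]$ deletes the observed nodes outside $\mathbf A$. A set is *ancestral* if it contains its observed ancestors. We use four published facts.

**(K1)** (Richardson and Spirtes, 2002.) Nodes $X,Y$ are adjacent in $\mathcal M(\mathcal G)$ if and only if $\mathcal G$ has an *inducing path* between them: a path whose interior nodes are all colliders and ancestors of $X$ or $Y$. The mark at $X$ is a tail if and only if $X$ is an ancestor of $Y$. Both graphs have the same separations and ancestral relations on $\mathbf V$.

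**(K2)** (Richardson, 2003.) The *moral graph* of a structure joins two observed nodes when both lie in the family of one district. Sets $\mathbf X,\mathbf Y$ are $d$-separated by $\mathbf Z$ if and only if $\mathbf Z$ separates them in the moral graph of $\mathcal G[\mathbf{An}(\mathbf X\cup\mathbf Y\cup\mathbf Z)]$.

In particular, let $\mathbf A$ be ancestral in a candidate. The moral graph on $\mathbf A$ joins exactly the pairs that are dependent given the rest of $\mathbf A$, so it depends only on $P$ and $\mathbf A$.

**(K3)** (Spirtes and Richardson, 1996.) A path $\langle S,Z_1,\dots,Z_k,B,Y\rangle$ with $k\ge1$ *discriminates* $B$ if $S,Y$ are nonadjacent and each $Z_i$ is a collider on the path and a parent of $Y$. Two MAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders, and agree on whether $B$ is a collider on each path that discriminates $B$ in both.

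**(K4)** (Zhang and Spirtes, 2005, Proposition 2, Lemma 2, and Theorem 2 with its proof.) Every MAG $\mathcal M$ has an equivalent LEG that contains all its directed edges. We call it a LEG *of* $\mathcal M$. Any two equivalent LEGs are linked, through LEGs, by reversals of edges $X\to Y$ for which $\mathbf{Pa}(Y)=\mathbf{Pa}(X)\cup\{X\}$ and $X,Y$ have the same siblings.

**Lemma A.1** *Suppose the edge between $X$ and $Y$ in $\mathcal M(\mathcal G)$ has an arrowhead at $Y$. Let $\mathbf D$ be the district of $Y$ in $\mathcal G[\mathbf{An}(X,Y)]$. Then every inducing path between $X$ and $Y$ has an arrowhead at $Y$, its nodes other than $X$ lie in $\mathbf D$, and $X\in\mathbf{Fam}(\mathbf D)$. If the edge is bidirected, $X\in\mathbf D$.*

*Proof.* Suppose the path ends with $Z\leftarrow Y$. The node $Z$ is an ancestor of $X$ or $Y$, hence of $X$ by acyclicity. Then $Y$ is an ancestor of $X$, contradicting the arrowhead. The rest follows because the interior nodes are colliders. ∎

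Thus MAG edges between different districts are directed. A node that is a district by itself has the same parents in $\mathcal G$ and $\mathcal M(\mathcal G)$.

**Lemma A.2** *Let two mixed graphs have the same skeleton and unshielded colliders. If an unshielded path is directed in one and its first edge is also in the other, it is directed in the other. If both graphs are ancestral, a node with the same children in both has the same descendants in both.*

*Proof.* Each interior node is a noncollider in both graphs, so the direction propagates along the path. In an ancestral graph, a shortest directed path is unshielded, since any chord would point forward and shorten it. ∎

For a candidate with a topological order, let $\mathbf C_X$ be the district of $X$ in $\mathcal G[\mathbf{Pre}(X)\cup\{X\}]$, and let $\mathbf B_X=\mathbf{Fam}(\mathbf C_X)$. The node $X$ is childless in that subgraph, so its moral neighbors there are $\mathbf B_X\setminus X$. By (K2), $\mathbf B_X$ depends only on $P$ and the order, and

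$$P(v_X\mid\mathbf v_{\mathbf{Pre}(X)})=P(v_X\mid\mathbf v_{\mathbf B_X\setminus X}).\tag{2}$$

**Lemma A.3** *Suppose mechanisms generate $P$, and $\mathbf C_X\subseteq\mathbf W$ for every $X\in\mathbf W$. Then $Q[\mathbf W]=\prod_{X\in\mathbf W}P(v_X\mid\mathbf v_{\mathbf{Pre}(X)})$.*

*Proof.* This is the argument of Tian and Pearl (2002). Every $Q[\cdot]$ is at least $Q[\mathbf V]=P>0$. It factorizes over disjoint sets with no sibling link between them, and equals the marginal of $P$ on an ancestral set. Hence both $P(v_X\mid\mathbf v_{\mathbf{Pre}(X)})$ and $Q[\mathbf W_{\le X}]/Q[\mathbf W_{<X}]$ equal $Q[\mathbf C_X]/Q[\mathbf C_X\setminus X]$. Multiply over $X\in\mathbf W$. ∎

**Lemma A.4** *If a nontrivial core is a district of two candidates, their MAGs agree on the edges between that core and its complement.*

*Proof.* These edges are directed in both MAGs, so they persist in their LEGs. A reversal in (K4) takes place inside a core or between two one-node cores, so it never affects them. ∎

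**Proof of Property 2.4.** A reversal inside a core changes no core family. A reversal between one-node cores keeps the larger of their two families, and the smaller remains a subset of it. So all LEGs have the same inclusion-maximal core families. Each is a clique of the moral graph, which gives the bound on $w$.

Districts are unions of cores by Lemma A.1. Let $\mathbf D$ be a district of $\mathcal G$, and use a topological order of a LEG of $\mathcal M(\mathcal G)$. If $X$ is the last node of $\mathbf D$, then $\mathbf{Fam}(\mathbf D)=\mathbf B_X$. Computing $\mathbf B_X$ in the LEG shows that it lies in a core family. ∎

**Proof of Property 3.2.** Two topological orders are linked by swaps of consecutive nodes $X,Y$, neither a parent of the other. If both or neither lie in $\mathbf D$, a swap preserves $q_{\mathbf D}$ by the chain rule. Otherwise, $X$ and $Y$ are childless and in different districts of the subgraph on them and their predecessors. By (K2) they are independent given those predecessors, so the swap changes neither factor. Equation (2) computes $q_{\mathbf D}$ from the marginal on $\mathbf{Fam}(\mathbf D)$.

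Candidates with the same fragment on $\mathbf D$ give its nodes the same descendants, by Lemma A.2 applied to their MAGs. They therefore have topological orders that agree on $\mathbf D$. With these orders the sets $\mathbf B_X$, $X\in\mathbf D$, coincide, and so does $q_{\mathbf D}$.

Mechanisms that generate $P$ fit by Lemma A.3. Conversely, fitting mechanisms generate $\prod_{\mathbf D}Q[\mathbf D]=\prod_{\mathbf D}q_{\mathbf D}=P$. ∎

## B Proofs for Section 3

### B.1 Exchange (Lemma 3.3)

Let $\mathcal M,\mathcal M'$ be the MAGs of $\mathcal G,\mathcal G'$. Let $\mathcal K$ give the nodes of $\mathbf W$ their parents in $\mathcal G$, and the other nodes their parents in $\mathcal G'$. Let $\mathcal H$ take the edges touching $\mathbf W$ from $\mathcal M$, and those touching $\mathbf V\setminus\mathbf W$ from $\mathcal M'$. It has the skeleton and unshielded colliders of both.

We show that $\mathcal H=\mathcal M(\mathcal K)$ and that it is equivalent to $\mathcal M$. The two sides of the partition play symmetric roles.

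*$\mathcal H$ is ancestral.* Otherwise take a shortest cycle made of a path $V_0\to\dots\to V_k$ and an edge from $V_k$ with an arrowhead at $V_0$.

If $k=2$, two of the three nodes lie on the same side. All three edges touch that side, so the cycle occurs in $\mathcal M$ or $\mathcal M'$, which is impossible.

If $k\ge3$, the cycle has no chord, since a chord of any type gives a shorter such cycle. One of $\mathcal M,\mathcal M'$ agrees with $\mathcal H$ on all edges at $V_0$. By Lemma A.2 it contains the whole directed path. It also contains the arrowhead at $V_0$, which is again impossible.

By Lemma A.2, a node of $\mathbf W$ now has the same descendants in $\mathcal H$ as in $\mathcal G$. Any other node has the same descendants in $\mathcal H$ as in $\mathcal G'$.

*$\mathcal K$ and $\mathcal H$ have the same ancestral relations.* Every directed edge of $\mathcal K$ between observed nodes is in $\mathcal H$, so $\mathcal K$ is acyclic. For the converse, take an edge $U\to X$ of $\mathcal H$ that is the only directed path from $U$ to $X$. It suffices to show that it is in $\mathcal K$. Say $X\in\mathbf W$.

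- If $U\in\mathbf W$, let $Z\to X$ be the last edge of a directed path from $U$ to $X$ in $\mathcal G$. This edge is in $\mathcal K$ and $\mathcal H$, and $Z$ is a descendant of $U$ in $\mathcal H$. Hence $Z=U$.
- If $U\notin\mathbf W$, Lemma A.1 shows that an inducing path from $U$ to $X$ in $\mathcal G$ starts with an edge $U\to Z$, where $Z\in\mathbf W$. This edge is in $\mathcal K$ and $\mathcal H$. The node $Z$ is an ancestor of $X$ in $\mathcal G$, and so in $\mathcal H$. Hence $Z=X$.

*$\mathcal M(\mathcal K)=\mathcal H$.* Each edge of $\mathcal K$ is an edge of $\mathcal G$ or $\mathcal G'$. A longer inducing path of $\mathcal K$ has its interior in one district, say within $\mathbf W$. Its edges are then in $\mathcal G$, and its interior nodes have the same descendants there, so it is inducing in $\mathcal G$.

Conversely, each edge of $\mathcal H$ has an arrowhead, say at a node of $\mathbf W$. By Lemma A.1, an inducing path for it in $\mathcal G$ is also inducing in $\mathcal K$. So the skeletons agree. The marks agree because the ancestral relations do.

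*$\mathcal H$ is equivalent to $\mathcal M$.* Let $\langle S,Z_1,\dots,Z_k,B,Y\rangle$ discriminate $B$ in both. If $B\in\mathbf W$, the marks at $B$ agree. Suppose $B\notin\mathbf W$. The $Z_i$ are joined by bidirected edges, so they all lie on one side.

- If they lie in $\mathbf W$, the edge between $Z_k$ and $B$ is directed and points into $Z_k$. So $B$ is a noncollider in both graphs.
- If they lie outside $\mathbf W$, the path also discriminates $B$ in $\mathcal M'$. The status of $B$ in $\mathcal H$ is its status in $\mathcal M'$, which equals its status in $\mathcal M$ by (K3).

Fact (K3) completes the proof. ∎

### B.2 Splitting (Lemma 3.4)

The construction redraws hidden variables from conditional distributions. This device is used for other equivalences by Evans (2016) and Ansanelli et al. (2025), and LEGs are used to prune diagrams by Bellot (2024). Here we must show that the redrawing can be done for all cores without losing any independence.

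Let $\mathcal G$ be an explanation, with mechanisms that generate $P$, and let $\mathcal L$ be a LEG of $\mathcal M(\mathcal G)$. In this proof, ancestors are taken in $\mathcal L$. A set that is ancestral in $\mathcal L$ is ancestral in $\mathcal G$, and by (K2) the two moral graphs on it coincide. Let $\mathbf T_Y$ be the district of $Y$ in $\mathcal G[\mathbf{An}(Y)]$. We have three facts.

1. If $X\leftrightarrow Y$ in $\mathcal L$, then $X,Y$ lie in one district of $\mathcal G[\mathbf{An}(X,Y)]$. This follows from Lemma A.1, as the edge is also in $\mathcal M(\mathcal G)$.
2. If $X,Y$ lie in one district of $\mathcal G[\mathbf{An}(X,Y)]$ but in different cores, one is an ancestor of the other. Indeed, they are moral neighbors in $\mathcal L[\mathbf{An}(X,Y)]$, so an inducing path joins them in $\mathcal L$. They are thus adjacent in $\mathcal L$, and the edge is directed.
3. $\mathbf{Fam}_{\mathcal G}(\mathbf T_Y)=\{Y\}\cup\mathbf{Pa}_{\mathcal L}(Y)$. Both sets consist of $Y$ and its moral neighbors on $\mathbf{An}(Y)$.

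**Claim 1.** *If $Z\in\mathbf T_Y$ is not in the core of $Y$, the whole core of $Z$ lies in $\mathbf T_Y$.*

Let $Z\leftrightarrow Z'$ in $\mathcal L$. By fact 1, $Y$ and $Z'$ lie in one district of $\mathcal G[\mathbf{An}(Y,Z')]$. The node $Y$ is not an ancestor of $Z'$, since $Z$ would then be one too. By fact 2, $Z'\in\mathbf{An}(Y)$, and hence $Z'\in\mathbf T_Y$. Repeating this along the core proves the claim.

Fix a core $\mathbf U$. By fact 1 it lies in one district of $\mathcal G[\mathbf{An}(\mathbf U)]$. Write that district as a disjoint union $\mathbf U\cup\mathbf E$. Let $\mathbf E_1,\dots,\mathbf E_k$ be the components of $\mathbf E$ under the sibling relation of $\mathcal G$. Let $\mathbf N_j$ be the set of nodes of $\mathbf U$ with a sibling in $\mathbf E_j$.

**Claim 2.** *If $Y\in\mathbf N_j$, then $\mathbf E_j\subseteq\mathbf T_Y$ and $\mathbf{Fam}_{\mathcal G}(\mathbf E_j)\subseteq\mathbf{Pa}_{\mathcal L}(Y)$.*

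Let $Z\in\mathbf E$ be a sibling of a node of $\mathbf T_Y$. Then $Y$ and $Z$ lie in one district of $\mathcal G[\mathbf{An}(Y,Z)]$, so by fact 2 one is an ancestor of the other. If $Y$ were an ancestor of $Z$, we would have $Y\in\mathbf T_Z$, and Claim 1 would give $\mathbf U\subseteq\mathbf{An}(Z)$. This is impossible, because $Z$ is a proper ancestor of a node of $\mathbf U$. Hence $Z\in\mathbf T_Y$.

By connectedness, $\mathbf E_j\subseteq\mathbf T_Y$. The second inclusion follows from fact 3, since $\mathbf{Fam}_{\mathcal G}(\mathbf E_j)$ consists of proper ancestors of $Y$. This proves the claim.

*The factor of a core is a conditional probability.* Take a topological order of $\mathcal L$ that lists $\mathbf{An}(\mathbf U)$ first. Lemma A.3 applies to $\mathbf U\cup\mathbf E$. It also applies to $\mathbf E$: by Claim 2, all of $\mathbf N_j$ comes after all of $\mathbf E_j$, so $\mathbf C_X\subseteq\mathbf E_j$ for $X\in\mathbf E_j$. Therefore

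$$\frac{Q[\mathbf U\cup\mathbf E](\mathbf v)}{Q[\mathbf E](\mathbf v)}=\prod_{Y\in\mathbf U}P(v_Y\mid\mathbf v_{\mathbf{Pre}(Y)}).\tag{3}$$

The left side is the probability that the equations of $\mathbf U$ hold at $\mathbf v$, given that those of $\mathbf E$ do.

*New mechanisms.* Let $\Lambda_j$ be the set of sources read by $\mathbf E_j$. These sets are disjoint. The event that the equations of $\mathbf E_j$ hold has positive probability, and depends only on $\Lambda_j$ and the value of $\mathbf{Fam}_{\mathcal G}(\mathbf E_j)$. After conditioning on all these events, the blocks $\Lambda_j$ and the remaining sources are still independent.

Create a hidden node $H_j$ with children $\mathbf N_j$. Its value is a table. For each value of $\mathbf{Fam}_{\mathcal G}(\mathbf E_j)$, the table holds a draw of $\Lambda_j$ conditioned on the corresponding event. The remaining sources keep their distributions, with their children restricted to $\mathbf U$.

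Give each $Y\in\mathbf U$ its parents in $\mathcal L$, which include its observed parents in $\mathcal G$. It evaluates its old function $f_Y$. If it needs a source in $\Lambda_j$, then $Y\in\mathbf N_j$, and it reads that source from the entry of $H_j$ selected by its parents. Claim 2 makes this possible. For the new mechanisms, $Q[\mathbf U]$ is the left side of (3).

Do this for every core, with independent copies of all sources. Add an unused hidden node for each bidirected edge of $\mathcal L$. The resulting structure $\mathcal G_0$ has the directed edges of $\mathcal L$, and its districts are the cores.

*$\mathcal G_0$ is a candidate.* Let $\mathbf A$ be ancestral in $\mathcal L$. Siblings $Y,Y'$ of $\mathcal G_0$ lie in one district of $\mathcal G[\mathbf{An}(Y,Y')]$: either they were siblings in $\mathcal G$, or fact 1 or Claim 2 applies. With fact 3, it follows that the family of each district of $\mathcal G_0[\mathbf A]$ lies in the family of a district of $\mathcal G[\mathbf A]$.

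So the moral graph of $\mathcal G_0[\mathbf A]$ is contained in that of $\mathcal G[\mathbf A]$. It also contains that of $\mathcal L[\mathbf A]$, and these two are equal. By (K2), $\mathcal G_0$ has the separations of $\mathcal L$.

By (3) the new mechanisms fit on every district. By Property 3.2 they generate $P$. ∎

### B.3 Gluing (Theorem 3.5 and Corollary 3.6)

**Lemma B.1** *Let $\mathbf W$ be a union of districts of a candidate $\mathcal G$. Let $\mathbf Z$ be the union of the nontrivial cores outside $\mathbf W$, and let $\mathbf R=\mathbf V\setminus(\mathbf W\cup\mathbf Z)$. Let $\mathcal G_0$ be any candidate whose districts are the cores. Then some candidate has the fragment of $\mathcal G$ on $\mathbf W$, the fragment of $\mathcal G_0$ on $\mathbf Z$, and only one-node districts in $\mathbf R$.*

*Proof.* The edges of $\mathcal M(\mathcal G)$ between $\mathbf W$ and its complement are directed, so they persist in a LEG of $\mathcal M(\mathcal G)$. Lemma 3.3 gives a candidate that follows $\mathcal G$ on $\mathbf W$ and that LEG elsewhere. By Lemma A.4, we may apply Lemma 3.3 again and replace its fragment on $\mathbf Z$ by that of $\mathcal G_0$. ∎

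A one-node district $\{X\}$ always has fitting mechanisms, because (2) gives $q_{\{X\}}=P(v_X\mid\mathbf v_{\mathbf{Pa}(X)})$.

**Proof of Theorem 3.5.** In (a), necessity follows from Lemma 3.4. For sufficiency, start from a LEG and insert the fitting fragments one core at a time, using Lemmas 3.3 and A.4. By Property 3.2 the result is an explanation.

For (b), take the explanation $\mathcal G_0$ of Lemma 3.4 and apply Lemma B.1. Use the given mechanisms on $\mathbf W$, those of $\mathcal G_0$ on $\mathbf Z$, and fitting mechanisms on $\mathbf R$. By Property 3.2, they all fit in the new candidate and generate $P$. ∎

**Proof of Corollary 3.6.** By (K2), $\mathbf{Fam}(\mathbf W_X)=\{X\}\cup\mathbf{Mb}(X)$ in every candidate. An explanation of $P$ is a candidate for $P'$. For its districts $\mathbf D\subseteq\mathbf W_X$, the functions $q_{\mathbf D}$ are the same under both distributions. Apply Theorem 3.5(b) to $P'$.

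By Lemma A.1, all children of $X$ in the MAG lie in $\mathbf W_X$. The MAG edges at $X$ are preserved, so $X$ gains no child outside $\mathbf W_X$, and this set is unchanged. The converse is symmetric. ∎

## C Proofs for Section 4

**Proof of Lemma 4.1.** A *consistent extension* of a partially directed graph orients its undirected edges so that the result is acyclic and has no new V-structure. The algorithm of Dor and Tarsi (1992) finds one in polynomial time whenever one exists.

Let the tiles cover $\mathbf W$. Fail if $\mathbf W$ is not a union of cores, or if any prescriptions below conflict. Define $\mathbf Z$ and $\mathbf R$ as in Lemma B.1. Build a partially directed graph $\Pi$, with explicit hidden nodes, as follows.

1. Give the nodes of $\mathbf W$ their parents in the tiles, and those of $\mathbf Z$ their parents in $\mathcal L$.
2. Insert the MAG edges from $\mathbf W$ into $\mathbf R$ given by the tiles, and those from $\mathbf Z$ into $\mathbf R$ given by $\mathcal L$.
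3. Insert each skeleton edge within $\mathbf R$. Direct it as $A\to B$ if it belongs to an unshielded collider of $\mathcal L$ at $B$, or if the tiles prescribe MAG edges $A\to C\to B$ with $C\in\mathbf W$. Otherwise leave it undirected.

Compute a consistent extension. Return it if it is equivalent to $\mathcal L$ and has the required fragments, and fail otherwise. Computing its MAG and testing equivalence take polynomial time (Hu and Evans, 2020). Any returned structure is thus correct.

Now suppose some candidate has the required fragments. Let $\mathcal K$ be given by Lemma B.1 with $\mathcal G_0=\mathcal L$. Nodes of $\mathbf R\cup\mathbf Z$ have the same observed parents in $\mathcal K$ and $\mathcal M(\mathcal K)$. So $\mathcal K$ has the skeleton of $\Pi$ and contains all its directed edges.

We check that each V-structure $A\to B\leftarrow C$ of $\mathcal K$ is already directed in $\Pi$. Only an edge within $\mathbf R$ is in question, so let $A,B\in\mathbf R$. Then $C$ is observed. If $A,C$ are nonadjacent in $\mathcal M(\mathcal K)$, the first rule in item 3 directs $A\to B$. Otherwise they are joined by a MAG edge that is absent from $\mathcal K$. This edge must be $A\to C$ with $C\in\mathbf W$, and the second rule applies.

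So $\mathcal K$ is a consistent extension, and the algorithm finds one, say $\mathcal K'$. The DAGs $\mathcal K$ and $\mathcal K'$ have the same skeleton and V-structures, hence the same $d$-separations (Verma and Pearl, 1990). Nodes of $\mathbf W$ have the same parents and children in both, hence the same descendants by Lemma A.2. This fixes all MAG marks at $\mathbf W$. It also fixes the MAG edges between $\mathbf W$ and its complement, since these are directed. Thus $\mathcal K'$ passes the final test. ∎

The next lemma is the Carathéodory argument of Rosset et al. (2018), applied to several factors at once.

**Lemma C.1** *Fix the parents of a set $\mathbf D$ and the state spaces. As the mechanisms vary, the arrays $(Q[\mathbf D'](\mathbf v))$, indexed by $\mathbf D'\subseteq\mathbf D$ and the values of $\mathbf{Fam}(\mathbf D)$, form a computable finite union of polynomial images of products of simplices. In particular, they form a compact set.*

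*Proof.* Let the array have $N$ entries. With the distributions of the other sources fixed, it is the mean of a bounded $\mathbb R^N$-valued function of one source. It is therefore a convex combination of $N+1$ values of that function. Replacing the distribution of each source in turn, we may give every source $N+1$ states without changing the array. Finitely many choices of the functions $f_X$ remain. For each, the array is polynomial in the source probabilities. ∎

**Proof of Theorem 4.2.** For a tile accepted by EXTEND, compute $q_{\mathbf D}$ from (2). By Lemma C.1, the existence of fitting mechanisms is a sentence over the reals. Its number of variables, number of polynomials and degrees are bounded in terms of $w$ and $r$. For formulas of such bounded shape, decision, quantifier elimination and root isolation take time $f(w,r)\,\ell^{O(1)}$ (Basu et al., 2006). So Step 1 runs in the stated time, and (a) follows from Theorem 3.5(a).

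For (b), suppose an explanation exists. In every call of GROW, the tiles have fitting mechanisms and occur together in a candidate. By Theorem 3.5(b), they occur together in an explanation. Its remaining district fragments are good tiles, so the call leads to an output.

Every output is an explanation by Property 3.2. Every explanation is reached exactly once, because it determines its own tiles. The recursion has depth at most $n$, and each call tests at most $g(w)\,n$ tiles. This gives the bound on the delay.

For (c), keep the first output of GROW$(\{\tau\})$ for each good tile $\tau$. Each listed statement is decided by a single district fragment: that of $Y$, that of $X$ (Property 3.2), and that of any member of the given set, respectively.

For (d), Theorem 3.5(b) and equation (1) show that the possible values are exactly

$$\sum_{\mathbf u:\;u_X=x,\;u_Y=y}P(\mathbf u)\,\frac{Q[\mathbf D\setminus X](\mathbf u)}{q_{\mathbf D}(\mathbf u)}.$$

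Here $\mathbf u$ ranges over the values of $\mathbf{Fam}(\mathbf D)\cup\{Y\}$, the tile ranges over the good tiles containing $X$, and the mechanisms range over those that fit. By Lemma C.1, each tile contributes a compact subset of the line, defined by a rational formula of bounded shape. Quantifier elimination computes its intervals. ∎

**Proof of Corollary 4.3.** At most $n(r+1)^w$ events assign values to a subset of a core family. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their frequencies are within $\varepsilon=p\eta/(12w)$ of their probabilities. Each conditional in (2) then has error at most $4\varepsilon/p$. Each $q_{\mathbf D}$ is a product of at most $w$ conditionals, so its error is at most $\eta/3$. The tolerance $\eta/2$ therefore accepts exactly the good tiles. ∎

## D Proofs for Section 5

**Proof of Proposition 5.1.** Let $\mathcal M$ be a MAG in the class, and let $\mathbf D$ be the district of $X$ in it. Since $\mathbf D\subseteq\{X\}\cup\mathbf{Mb}(X)$, all cores in $\mathbf D$ have one node. Use a topological order of a LEG $\mathcal L$ of $\mathcal M$, and compute $\mathbf C_Y$ in $\mathcal M$. The set $\mathbf B_Y$ depends only on $P$ and the order, so $\mathbf B_Y=\{Y\}\cup\mathbf{Pa}_{\mathcal L}(Y)$ for $Y\in\mathbf D$.

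For each $Z\in\mathbf D$, add to $\mathcal M$ a hidden node $H_Z$ with children $\{Y\in\mathbf D:Z\in\mathbf C_Y\}$. Since $\mathbf C_Y\subseteq\mathbf{An}_{\mathcal L}(Y)$, this changes no district on a set that is ancestral in $\mathcal L$. Each nonadjacent pair is therefore still separated by its other ancestors in $\mathcal L$. So the new structure has MAG $\mathcal M$.

Let $H_Z$ carry a noise from which $Z$ is drawn according to $P(v_Z\mid\mathbf v_{\mathbf{Pa}_{\mathcal L}(Z)})$. A node $Y$ reads the noises of all of $\mathbf C_Y$. The nodes of $\mathbf B_Y\setminus\mathbf C_Y$ are its parents in $\mathcal L$ and are not its siblings in $\mathcal M$, so they are its parents in $\mathcal M$. Also, $\mathbf B_Z\subseteq\mathbf B_Y$ for $Z\in\mathbf C_Y$. Hence $Y$ can recompute the values of $\mathbf C_Y$ in order, ending with its own.

By induction along the order, the equations of $\mathbf D$ hold at $\mathbf v$ exactly when each noise $H_Z$ produces $v_Z$ from $\mathbf v_{\mathbf{Pa}_{\mathcal L}(Z)}$. So $Q[\mathbf D]=q_{\mathbf D}$, and Theorem 3.5(b) applies. ∎

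**Proof of Theorem 5.2.** We use three structures. Each has the edges $S\to A$, $S\to X$ and $S\to Y$, and a hidden parent $L_i$ of $\{C_i,C_{i+1}\}$ for $i<m$. They differ as follows.

| Structure | Further edges | Further hidden nodes, by children |
|---|---|---|
| $\mathcal G_0$ | $X\to A$, $X\to Y$ | $\{A,C_1\}$, $\{X,C_1\}$, $\{Y,C_1\}$ |
| $\mathcal G_1$ | $X\to Y$ | $\{A,X,C_1\}$, $\{Y,C_1\}$ |
| $\mathcal G_2$ | $X\to A$ | $\{X,Y,C_1\}$, $\{A,C_1\}$ |

In each, $\{S,X\}$ separates $A$ from $Y$, and the other unlinked pairs are marginally independent. So their MAGs consist of the displayed edges and sibling links. These MAGs have the same skeleton, of maximum degree four, and the same unshielded colliders.

The MAG of $\mathcal G_0$ has no discriminating path. Only $X$ is both a possible collider and a parent, and its neighbors on such a path would be $S$ and $C_1$, each adjacent to both $A$ and $Y$. By (K3), the three structures are equivalent.

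The structure $\mathcal G_1$ generates everything that $\mathcal G_0$ does. Its three-child hidden node can carry all the sources of $A$ and $X$, so that $A$ recomputes $X$ from $S$. By symmetry, the same holds for $\mathcal G_2$.

*The distributions.* Almost all parameters of a discrete Bayesian network are faithful (Meek, 1995). So $\mathcal G_0$ generates strictly positive, faithful binary distributions $R_\varepsilon$ that tend to the point mass at zero as $\varepsilon\to0$.

Define $T_\varepsilon$ by drawing independent fair bits $S,H,L_1,\dots,L_{m-1}$ and setting

$$A=H(1-S),\quad X=HS,\quad Y=0,\quad C_i=L_{i-1}\oplus L_i,$$

where $L_0=H$ and $L_m=0$. Then flip each of $A,X,Y$ independently with probability $\varepsilon$. This distribution is strictly positive and is generated by $\mathcal G_1$.

Let $T'_\varepsilon$ keep the distribution of $(S,A,X,Y)$ and replace the $C_i$ by independent fair bits. It is generated by $\mathcal G_0$. Under $T_\varepsilon$, the vector of the $C_i$ is uniform subject to having parity $H$. Hence $T_\varepsilon$ and $T'_\varepsilon$ agree once any $C_i$ is omitted.

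Put $P=R_\varepsilon\otimes T_\varepsilon$ and $P'=R_\varepsilon\otimes T'_\varepsilon$, so that each variable is a pair of bits. An independence of a product holds in each factor, so both distributions are faithful. Now $\mathcal G_1$ explains $P$, while $\mathcal G_0$ and $\mathcal G_2$ explain $P'$. This proves (i), (ii) and (iv).

*The hidden common parent.* Let $P^*$ be the limit of $P$ as $\varepsilon\to0$. There are finitely many candidates, and each generates a closed set by Lemma C.1. For small enough $\varepsilon$, every explanation of $P$ therefore also generates $P^*$. Fix such a structure, with mechanisms for $P^*$. The first bits are now constant, and we ignore them.

The unshielded colliders force $C_1\leftrightarrow A,X,Y$ in the MAG, and force arrowheads at $A,X,Y$ on their edges with $S$. So $S$ has no observed parent, and no directed edge joins a $C_i$ to $S,A,X$ or $Y$. Let $\Lambda$ be the set of sources read by the $C_i$. The parity $H$ is a function of $\Lambda$. The node $S$ reads none of $\Lambda$, as it is adjacent to no $C_i$.

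When $S=0$, almost surely $X=Y=0$ and $A=H$. By Fubini's theorem, we can fix the sources outside $\Lambda$ so that $S=0$ and these equalities hold for almost all values of $\Lambda$. So $H$ is almost surely a function of the sources in $\Lambda$ that $A$ reads.

When $S=1$, almost surely $A=Y=0$ and $X=H$. In the same way, $H$ is almost surely a function of the sources in $\Lambda$ that $X$ reads. A fair bit is not independent of itself, so the two sets of sources meet. This is the usual argument for perfect correlation (Fritz, 2012). A common source is a hidden parent of $A$, $X$ and some $C_i$, and adjacency forces $i=1$.

*The edge.* We now have $A\leftrightarrow X$, and $\{S,X\}$ must separate $A$ from $Y$. This excludes $Y\to X$, $X\leftrightarrow Y$, $X\leftrightarrow S\leftrightarrow Y$ and $A\leftrightarrow S\leftrightarrow Y$.

An inducing path joins $X$ and $Y$. It avoids the $C_i$, which are ancestors of neither, so its node next to $Y$ is $X$ or $S$. If it were $S$, then $S$ would be a collider with no observed parent, giving one of the excluded patterns. So the path is the single edge $X\to Y$. This proves (iii). ∎
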